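\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RPoA}{\mathrm{RPoA}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Limits of Reward Design for Impatient Agents in Congested Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Limits of Reward Design for Impatient Agents}
\institute{}
\maketitle

\begin{abstract}
Li, Dimakis and Courcoubetis studied a mean-field game in which a fixed mass of agents repeatedly chooses among parallel congestible actions and is rewarded whenever an action is completed. Its \emph{price of anarchy} is $2$ without discounting and $M+1$ under exponential discounting, where $M$ grows exponentially with the discount rate and the longest action time. We determine how far these values can be lowered by a platform that knows the actions and replaces each reward by a fixed payment of its choice.

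If the platform does not know the \emph{mass} of agents, they cannot be lowered at all in the fluid model with load-dependent execution times. With $M$ computed from the longest execution time, no payments guarantee less than $M+1$, or $2$ without discounting, even for a known discount rate. If the platform knows the mass but not the \emph{discount rate}, the best guarantee is exactly $2$ for any two candidate rates and exactly $k$ for the worst set of $k$ rates. It is $(1+o(1))\ln\rho/\ln\ln\rho$ when the rate is known up to a factor $\rho$, and $(1+o(1))\ln\ln M/\ln\ln\ln M$ when only an upper bound on the rate is known and $M$ is computed from that bound. The last three lower bounds persist if the platform may also add rate-monotone delays and bounded surge multipliers.
\end{abstract}

\section{Introduction}

Couriers, drivers and crowd workers pick one job after another and are usually paid a posted amount when a job is done. Two things make such a system inefficient. Agents queue for attractive jobs while other jobs are left undone, and impatient agents neglect long jobs even when these are the most productive. The obvious remedy is for the platform to post different amounts.

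Li, Dimakis and Courcoubetis \cite{LDC} measured this inefficiency in a stateless mean-field game. If the agents discount exponentially at rate $\beta$ and no action takes longer than $T$, the \emph{price of anarchy (PoA)} is $M+1$, where $M=(e^{\beta T}-1)/(\beta T)$. It is infinite when $T$ is unrestricted, and it is $2$ without discounting. In their model the agent receives exactly the value that an action generates. For agents who do not discount, Courcoubetis and Dimakis \cite{CD} had obtained the factor $2$ and shown that shadow prices turn an optimal allocation into an equilibrium. These prices are computed from the mass of agents, and under discounting one would also need the discount rate. A platform may well lack either number. We know of no earlier bounds on what redesigned rewards can achieve in this game when it does.

Similar questions have been studied for one-shot selfish routing. Fixed tolls can induce the optimum when the demand and the users' sensitivities to money are known \cite{CDR}. Tolls for unknown sensitivities are examined in \cite{BM,FBM}, and tolls for unknown demand in \cite{CKS}. Closest in spirit to our first theorem is the result of Christodoulou, Mehlhorn and Pyrga \cite{CMP} that continuous demand-independent increases of affine latencies do not improve on the ratio $4/3$. In these works a user weighs money against time linearly. Here the delay sits in an exponent, so a small error in the discount rate can misprice a long action by an arbitrarily large factor. Payments as a function of trip length are designed in \cite{GN} for drivers who maximize their long-run earning rate.

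We keep the game of \cite{LDC} and let a platform choose the payment made on completion of each action. The platform knows the value and the congestion function of every action. Welfare is still the long-run rate at which value is generated. We obtain the following results.

\begin{itemize}
\item \emph{Unknown mass.} In the fluid model of \cite{LDC} with load-dependent execution times at most $T$, the best guarantee is exactly $M+1$, even if $\beta$ is known (Theorem~\ref{thm:mass}). Here $T$ does not limit waiting, which grows with the mass. Paying the true values is therefore worst-case optimal. If execution times are constant and the rate is an unknown number in $[0,\beta]$, the best guarantee lies between $\sqrt M$ and $\sqrt M+1$.

\item \emph{Known mass, unknown discount rate.} For every set of candidate rates we determine the best guarantee within a factor $2$ (Theorem~\ref{thm:main}). It equals $1$ for one rate, $2$ for any two rates however close, and $k$ for the worst set of $k$ rates. It is $(1+o(1))\ln\rho/\ln\ln\rho$ for an interval $[\beta,\rho\beta]$ with $\beta>0$. None of these bounds depends on the action times. For the interval $[0,\beta]$ and action times at most $T$, the bound $M+1$ can be reduced to
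\[
(1+o(1))\,\frac{\ln\ln M}{\ln\ln\ln M}
\]
and no further. The upper bounds also hold for populations that mix several rates.

\item \emph{Stronger interventions.} The lower bound $k$ and the two asymptotic lower bounds remain valid if the platform can also slow down actions in a rate-monotone way, apply surge multipliers of bounded size, and select the equilibrium (Theorem~\ref{thm:strong}). Randomizing the design does not help for $k$ rates or for $[\beta,\rho\beta]$, and gains at most a factor $4+o(1)$ for $[0,\beta]$.
\end{itemize}

The last two items rest on the fact that more patient agents lean towards longer actions. This is a single-crossing property of the kind used in comparative statics \cite{MS} and nonlinear pricing \cite{MR}. We show that congestion can make the sorting so sharp that populations with different rates have at most one action in common. The best the platform can then do is to divide the actions among the candidate rates.

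Section~\ref{sec:model} recalls the game and introduces payments. Sections~\ref{sec:mass} and~\ref{sec:rate} treat an unknown mass and an unknown discount rate, respectively. Section~\ref{sec:strong} turns to stronger interventions, and Section~\ref{sec:concl} lists some open questions. The main text gives the idea of each proof and the appendices give the proofs in full.

\section{Game Model}\label{sec:model}

A mass $m>0$ of nonatomic agents repeatedly chooses from the actions $A=\{1,\dots,n\}$. Action $i$ occupies an agent for its \emph{sojourn time} $\tau_i$ and then generates a \emph{value} $r_i>0$. We call $(A,\br,\btau)$ a \emph{system}, and a system together with a mass an \emph{instance}.

\subsection{Sojourn Times}

Let $\mu_i$ be the mass of agents engaged in action $i$, and let $\mathcal U_m$ be the set of $\bmu\in\mathbb R^n_+$ with total mass $m$. Action $i$ is \emph{used} if $\mu_i>0$. By Little's law it is completed at rate $x_i(\bmu)=\mu_i/\tau_i(\bmu)$. Throughout, we make the assumption of \cite{LDC}, with positive sojourn times.

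\begin{assumption}\label{ass}
The map $\btau:\mathbb R^n_+\to(0,\infty)^n$ is continuous and rate monotone: $x_i(\bmu)<x_i(\bmu')$ implies $\tau_i(\bmu)\le\tau_i(\bmu')$.
\end{assumption}

Equivalently, $\tau_i$ and $x_i$ are continuous nondecreasing functions of $\mu_i$ alone (Appendix~\ref{app:prelim}). We write them as $\tau_i(\mu_i)$ and $x_i(\mu_i)$.

In the \emph{fluid model}, action $i$ has a capacity $b_i$ and a positive, continuous, nondecreasing \emph{execution time} $t_i(x_i)$. Its sojourn time is determined by $x_i\le b_i$ and $\tau_i\ge t_i(x_i)$, with $\tau_i=t_i(x_i)$ whenever $x_i<b_i$. The excess $\tau_i-t_i(x_i)$ is spent waiting. With \emph{constant execution times} this gives $\tau_i(\mu_i)=\max\{t_i,\mu_i/b_i\}$.

\subsection{Payments and Stationary Equilibrium}

The platform chooses a nonzero \emph{payment vector} $\bp\in\mathbb R^n_+$, and an agent receives $p_i$ on completing action $i$. The game of \cite{LDC} is the case $\bp=\br$. Setting $p_i=0$ closes action $i$. For $\beta\ge0$ let
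\[
g_\beta(t)=\int_0^te^{\beta s}\,\mathrm ds=t\,\phi(\beta t),\qquad \phi(z)=\frac{e^z-1}{z},\quad\phi(0)=1 .
\]
The \emph{index} of action $i$ at rate $\beta$ is $p_i/g_\beta(\tau_i)$. For $\beta>0$, it is $\beta$ times the present value of repeating $i$ forever. For $\beta=0$, it is the average payment per unit of time.

\begin{definition}\label{def:eq}
Let $\bmu\in\mathcal U_m$.
\begin{enumerate}
\item[(a)] $\bmu$ is an \emph{equilibrium for $\beta$} if every used action has the largest index at rate $\beta$.
\item[(b)] For $\cB\subseteq[0,\infty)$, $\bmu$ is a \emph{$\cB$-equilibrium} if every used action has the largest index at some rate in $\cB$, which may depend on the action.
\item[(c)] For $\Gamma\ge1$, $\bmu$ is a \emph{$\Gamma$-approximate equilibrium for $\beta$} if the index at rate $\beta$ of every used action is at least $1/\Gamma$ times the largest one.
\end{enumerate}
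\end{definition}

By \cite[Theorem 1]{LDC}, the distributions in (a) are exactly the stationary equilibria under the discount factor $e^{-\beta t}$, and they exist. By \cite[Theorem 2]{LDC}, the case $\beta=0$ describes both no discounting and power-law discounting $t^{-\alpha}$ with $\alpha\le1$. Part (b) covers the stationary equilibria of any population whose members have rates in $\cB$. In all three parts, a used action has a positive payment. Scaling $\bp$ changes none of the three notions, so all our payments can be taken to satisfy $\bp\le\br$.

\subsection{Social Optimum and Robust Price of Anarchy}

Payments are transfers and do not enter the social welfare $\SW(\bmu)=\sum_ir_ix_i(\mu_i)$. Let $\OPT$ be the largest welfare of a distribution with total mass at most $m$. The \emph{ratio} of $\bmu$ is $\OPT/\SW(\bmu)$. For a nonempty set $\cB$ of candidate rates, the \emph{robust price of anarchy} is
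\begin{equation}\label{eq:rpoa}
\RPoA(\cB)=\sup_{\text{instances}}\ \inf_{\bp}\ \sup_{\beta\in\cB}\ \sup_{\bmu\text{ equilibrium for }\beta}\ \frac{\OPT}{\SW(\bmu)} .
\end{equation}
The payments may thus depend on everything except $\beta$.

An instance is \emph{$T$-bounded} if it has an optimal distribution in which every used action has sojourn time at most $T$. This holds if $\tau_i(m)\le T$ for all $i$; for $\beta>0$, that is the condition $\chi\le\phi(\beta T)$ on the characteristic number $\chi$ of \cite{LDC}. It also holds, for every mass, in the fluid model with execution times at most $T$, because removing the waiting agents does not reduce welfare. The argument of \cite[Proposition 2]{LDC}, recalled in Appendix~\ref{app:prelim}, gives our benchmark.

\begin{proposition}\label{prop:bench}
In a $T$-bounded instance with $\bp=\br$, every $[0,\beta]$-equilibrium has ratio at most $M+1$, where $M=\phi(\beta T)$.
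\end{proposition}

\section{Unknown Mass}\label{sec:mass}

Here the platform sees the system, but has to fix the payments before the mass is revealed.

\subsection{Load-Dependent Execution Times}

The worst-case instance of \cite{LDC} has a short congested action and a long neglected one, and a bonus for the long action repairs it. Our first theorem shows that such repairs cannot be made for all masses at once.

\begin{theorem}\label{thm:mass}
Let $\beta\ge0$, $T>0$, $M=\phi(\beta T)$ and $K<M+1$. There are a system in the fluid model with execution times at most $T$ and a finite set of masses with the following property. For every payment vector, at one of these masses every equilibrium for $\beta$ has ratio at least $K$.
\end{theorem}

\emph{Sketch of Proof}: We chain copies of the two-action instance at widely separated masses $m_1\ll\dots\ll m_{n-1}$. At mass $m_s$, action $s$ is the long one and action $s+1$ the short one. As the mass grows, the load turns action $s+1$ into the long action of the next copy. To beat $K$ in copy $s$, the platform must make $p_{s+1}/r_{s+1}$ smaller than $p_s/r_s$ by a fixed factor. These factors multiply, so action $n$ ends up badly underpaid. At one further, very small, mass, action $n$ is the most productive action and nobody takes it. See Appendix~\ref{app:mass}.\qed

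Together with Proposition~\ref{prop:bench}, this determines the best guarantee.

\begin{corollary}
In the fluid model with execution times at most $T$ and a known rate $\beta$, the best ratio that mass-independent payments can guarantee is $M+1$. With unrestricted execution times it is $\infty$ for every $\beta>0$, and $2$ for $\beta=0$.
\end{corollary}

\subsection{Constant Execution Times}

The construction above needs actions that change from short to long. When this is ruled out, a square root can be gained, even if the discount rate is unknown too.

\begin{proposition}\label{prop:sqrt}
Let $\bar\beta,T>0$ and $M=\phi(\bar\beta T)$, and consider systems with constant execution times $t_i\le T$.
\begin{enumerate}
\item[(a)] Under the payments $p_i=r_i\sqrt{\phi(\bar\beta t_i)}$, every $[0,\bar\beta]$-equilibrium has ratio at most $\sqrt M+1$, for every mass.
\item[(b)] For every $K<\sqrt M$ there is such a system with two actions in which every payment vector admits an equilibrium of ratio at least $K$, for some mass and some $\beta\in\{0,\bar\beta\}$.
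\end{enumerate}
\end{proposition}

The payment in (a) is the geometric mean of the true value and of the amount that fully compensates the least patient agent for the execution time. Appendix~\ref{app:sqrt} contains the proof.

\section{Unknown Discount Rate}\label{sec:rate}

From now on the platform knows the mass, and knows only that the rate belongs to $\cB$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $0<\epsilon<1$, and let $\beta_1,\dots,\beta_k\ge0$ satisfy $\beta_s>(k-1)\beta_{s+1}$ for $s<k$. There is an instance with $k$ actions, constant execution times and $\OPT\ge k-\epsilon$ with the following property. For every payment vector there is an $s$ such that every equilibrium for $\beta_s$ uses a single action and has welfare at most $1$.
\end{theorem}

\emph{Sketch of Proof}: Each action yields at most one unit of welfare, and the execution times increase steeply. A long action can attract agents with rate $\beta_s$ only through an enormous payment. At rate $\beta_{s+1}$, this payment outweighs all shorter actions even if the whole population queues for it. So the longest action used at $\beta_s$ is no longer than the shortest one used at $\beta_{s+1}$. Using two actions at each of the $k$ rates would then take $k+1$ actions. See Appendix~\ref{app:lower}.\qed

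\subsection{Upper Bound}

The platform can match this bound by giving each candidate rate its own share of the optimum.

\begin{theorem}\label{thm:upper}
Consider any instance and any nonempty $\cB\subseteq[0,\infty)$.
\begin{enumerate}
\item[(a)] If $|\cB|=k$, then for every $\epsilon>0$ there are payments under which all $\cB$-equilibria have ratio at most $\max\{k,1+\epsilon\}$.
\item[(b)] Let the instance be $T$-bounded, and let $L\ge1$ and $\gamma_1\ge\dots\ge\gamma_N\ge0$. Suppose that for each $\beta\in\cB$ there is an $s$ with
\begin{equation}\label{eq:cover}
\beta\le\gamma_s\qquad\text{and}\qquad\big(\gamma_s\le L\beta\ \text{ or }\ \phi(\gamma_sT)\le L\big).
\end{equation}
Then there are payments under which all $\cB$-equilibria have ratio at most $N+L$.
\end{enumerate}
\end{theorem}

Every instance is $T$-bounded for some $T$, so (b) places no restriction on the instance when only the alternative $\gamma_s\le L\beta$ is used.

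\emph{Sketch of Proof}: Sort the actions by their sojourn times $\tau^*_i$ in an optimum, and cut the list into $N$ groups of equal welfare, allowing overlaps at the cuts. The shortest group goes to the largest rate, and so on. We pay
\[
p_i=\min_{1\le s\le N}c_s\,g_{\gamma_s}(\tau^*_i),
\]
where the constants $c_s$ make the $s$th curve the lowest one on group $s$. Suppose the best index of an agent assigned to $\gamma_s$ is below $c_s$. Then all of group $s$ carries more than its optimal load, and it delivers its share of the welfare. Otherwise the agent's own action takes at most $L$ times as long as in the optimum. For (b), it suffices to close the least productive actions beforehand. For (a), a tie-breaking argument is used instead. See Appendix~\ref{app:upper}.\qed

\subsection{Robust Price of Anarchy}

Let $\nu(\cB)$ be the supremum of the integers $k\ge1$ such that $\cB$ contains rates $\beta_1,\dots,\beta_k$ with $\beta_s>(k-1)\beta_{s+1}$ for all $s<k$. Write $\Psi(z)=\ln z/\ln\ln z$.

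\begin{theorem}\label{thm:main}
The robust price of anarchy satisfies the following.
\begin{enumerate}
\item[(a)] For every nonempty $\cB\subseteq[0,\infty)$,
\[
\nu(\cB)\le\RPoA(\cB)\le\min\{2\nu(\cB),|\cB|\}.
\]
In particular, it equals $2$ for every set of two rates, and its maximum over sets of $k$ rates is $k$.
\item[(b)] For $\beta>0$ and $\rho>1$ we have $2\le\RPoA([\beta,\rho\beta])\le1+\rho$. As $\rho\to\infty$,
\[
\RPoA([\beta,\rho\beta])=(1+o(1))\,\Psi(\rho).
\]
\item[(c)] Let $\cB=[0,\bar\beta]$ and $M=\phi(\bar\beta T)$, and restrict \eqref{eq:rpoa} to $T$-bounded instances. As $M\to\infty$, its value is
\[
(1+o(1))\,\Psi(\bar\beta T)=(1+o(1))\,\frac{\ln\ln M}{\ln\ln\ln M}.
\]
The lower bound uses only instances with constant execution times and $\tau_i(m)\le T$ for all $i$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives this from Theorems~\ref{thm:lower} and~\ref{thm:upper}, except for the lower bound in (c), which is part of Theorem~\ref{thm:strong} below.

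Part (b) shows that exact knowledge of the rate is fragile: the guarantee jumps from $1$ to at least $2$ under the slightest uncertainty. Rough knowledge, on the other hand, goes a long way. The infinite PoA of \cite{LDC} becomes finite once the rate is known within any fixed factor. For example, Theorem~\ref{thm:upper}(b) with $N=5$ and $L=4$ gives a ratio of at most $9$ when the rate is known within a factor of $1000$.

\section{Delays, Surge Multipliers and Lotteries}\label{sec:strong}

A platform might also pad short actions to make them less tempting, or throttle their capacity. An \emph{extended design} $\cD=(\bp,\tilde\btau)$ consists of payments and of sojourn times $\tilde\tau_i(\cdot)\ge\tau_i(\cdot)$ that satisfy Assumption~\ref{ass}. Indices and welfare are computed with $\tilde\btau$, while $\OPT$ refers to the original instance. In other words, the platform may substitute any game of the class considered in \cite{LDC}, on the same actions, that is no faster than the given one.

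Fix $\Gamma\ge1$, and let $V_\beta(\cD)$ be the welfare of the \emph{best} $\Gamma$-approximate equilibrium for $\beta$. This accounts for surge pricing. If the payments are multiplied by factors in $[1,\Gamma]$ that depend on the congestion in any way, each resulting equilibrium is a $\Gamma$-approximate equilibrium of the underlying design.

A \emph{lottery} is a finitely supported distribution over extended designs. It is drawn once, and the outcome is announced to the agents. Its \emph{loss} on $\cB$ is $\sup_{\beta\in\cB}\OPT/\mathbb E[V_\beta(\cD)]$. A single design is a degenerate lottery.

\begin{theorem}\label{thm:strong}
Fix $\Gamma\ge1$. Each of the following holds for a suitable instance with constant execution times.
\begin{enumerate}
\item[(a)] For $k\ge2$ and $K<k$, there is a set of $k$ rates on which every lottery has loss at least $K$.
\item[(b)] For $\beta>0$, every lottery has loss at least $(1-o(1))\Psi(\rho)$ on $[\beta,\rho\beta]$, as $\rho\to\infty$.
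\item[(c)] As $\bar\beta T\to\infty$, every extended design has loss at least $(1-o(1))\Psi(\bar\beta T)$ on $[0,\bar\beta]$.
\item[(d)] As $\bar\beta T\to\infty$, every lottery has loss at least $(\frac14-o(1))\Psi(\bar\beta T)$ on $[0,\bar\beta]$.
\end{enumerate}
In (c) and (d) the instance satisfies $\tau_i(m)\le T$ for all $i$.
\end{theorem}

\emph{Sketch of Proof}: Delays can reorder the actions, so the supports of equilibria need no longer be sorted as in Theorem~\ref{thm:lower}. However, heavily delayed actions contribute little welfare, because there is not enough mass to run them at a high rate. For the same reason, a set of actions that is productive and lightly delayed in one equilibrium cannot be heavily delayed throughout in another. The sorting argument therefore still applies to all but a small part of the welfare. See Appendix~\ref{app:strong}.\qed

\section{Conclusions}\label{sec:concl}

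Whether the bounds of \cite{LDC} can be improved by changing the rewards depends on what the platform knows. Without the mass of agents, they are already optimal in the fluid model with load-dependent execution times. With it, the exponential loss disappears, and what remains is governed by the number of well-separated discount rates that the platform has to allow for.

Our lower bounds concern lump sums paid on completion, and they do not cover admission control. The timing of payments matters: if $r_i$ were paid evenly over the sojourn time, every agent would rank the actions by $r_i/\tau_i$ and the undiscounted bound $2$ would apply. Our upper bounds use payments of very different sizes and, like the model of \cite{LDC}, assume that agents have no outside option. It would be useful to know the effect of a minimum wage. We also leave open the exact value of $\RPoA([\beta,\rho\beta])$ for fixed $\rho$, the right constant in Theorem~\ref{thm:strong}(d), and the case of actions that share resources.

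\appendix

\section{Preliminaries and Proof of Proposition \ref{prop:bench}}\label{app:prelim}

We first check the reformulation of Assumption~\ref{ass}. Let $\mu_i\le\mu'_i$ with $\mu'_i>0$. If $\tau_i(\bmu)>\tau_i(\bmu')$, then $x_i(\bmu)<x_i(\bmu')$, which contradicts the assumption. Hence $\tau_i(\bmu)\le\tau_i(\bmu')$, and by continuity the same holds when $\mu_i=\mu'_i=0$. So $\tau_i$ is a nondecreasing function of $\mu_i$ alone. Next, if $x_i(\mu'_i)<x_i(\mu_i)$, then $\tau_i(\mu'_i)\le\tau_i(\mu_i)$, and multiplying gives $\mu'_i<\mu_i$. So $x_i$ is nondecreasing. The converse is immediate.

The function $g_\beta(t)$ is strictly increasing in $t$ and nondecreasing in $\beta$, and $g_\beta(t)/t$ is nondecreasing in $t$. The integral defining it also gives
\begin{equation}\label{eq:g}
t\le g_\beta(t)\le te^{\beta t},\qquad g_\beta(Lt)=L\,g_{L\beta}(t),\qquad g_\beta(t)\ge e^{\beta(t-u)}g_\beta(u)\ \text{ for }t\ge u .
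\end{equation}
The logarithmic derivative of $g_\beta$ at $t$ is $1/\int_0^te^{-\beta s}\,\mathrm ds$, which increases with $\beta$. Therefore
\begin{equation}\label{eq:cross}
g_\beta(t)/g_{\beta'}(t)\ \text{ is nondecreasing in $t$ whenever }\beta\ge\beta' .
\end{equation}

The next lemma is the argument of \cite[Proposition 2]{LDC}.

\begin{lemma}\label{lem:dist}
Let $\bmu\in\mathcal U_m$, let $\bmu^*$ be optimal, and let $K>0$. Suppose that $r_i/\tau_i(\mu_i)\le Kr_j/\tau_j(\mu_j)$ whenever $\mu_i<\mu^*_i$ and $\mu_j>0$. Then $\OPT\le(K+1)\,\SW(\bmu)$.
\end{lemma}

\begin{proof}
The actions with $\mu_i\ge\mu^*_i$ contribute at most $\SW(\bmu)$ to $\OPT$, because $x_i$ is nondecreasing. Each other action contributes $\mu^*_ir_i/\tau_i(\mu^*_i)\le\mu^*_ir_i/\tau_i(\mu_i)$. These terms add up to at most $Km\min_{j:\mu_j>0}r_j/\tau_j(\mu_j)\le K\,\SW(\bmu)$.\qed
\end{proof}

To prove Proposition~\ref{prop:bench}, take $\bmu^*$ as in the definition of a $T$-bounded instance, and let $\bmu$ be a $[0,\beta]$-equilibrium with sojourn times $\tau_i$. If $\mu_i<\mu^*_i$, then $\tau_i\le T$. A used action $j$ has the largest index at some rate $\beta'\le\beta$, so
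\[
\frac{r_i}{\tau_i}=\phi(\beta'\tau_i)\frac{r_i}{g_{\beta'}(\tau_i)}\le M\frac{r_j}{g_{\beta'}(\tau_j)}\le M\frac{r_j}{\tau_j}.
\]
Lemma~\ref{lem:dist} applies with $K=M$.\qed

\section{Proof of Theorem \ref{thm:mass}}\label{app:mass}

Choose $D\in(0,M)$ and $\epsilon\in(0,1)$ with $(1+D)/(1+D\epsilon)>K$. Then choose $q\in(D/M,1)$ and an integer $n\ge2$ with
\begin{equation}\label{eq:n}
q^{n-1}(D+2)<\tfrac12 .
\end{equation}
The last parameter $Q$ will be large. All $o(1)$ terms refer to $Q\to\infty$ and are independent of the payments.

\smallskip\noindent\textbf{The system.} We specify action $j$ through the welfare $W_j(\mu)$ that it produces when it holds mass $\mu$:
\[
W_j(\mu)=\min\Big\{Q^{3-2j}\mu,\ Q^{j-1}+DQ^{-2j}\min\{\mu,Q^{3j}\}\Big\}+\mathbf 1_{\{j=n\}}\,(D+1)\min\{Q\mu,1\}.
\]
Set
\[
r_j=DTQ^{-2j},\qquad\lambda_j(\mu)=W_j(\mu)/\mu,\qquad\tau_j(\mu)=r_j/\lambda_j(\mu),
\]
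extended to $\mu=0$ by continuity. Then $r_jx_j=W_j$. The function $W_j$ is concave, nondecreasing and linear near $0$, with $W_j(0)=0$. Hence $\lambda_j$ is nonincreasing and Assumption~\ref{ass} holds.

For large $Q$, $W_j$ is strictly increasing on $[0,Q^{3j}]$ and constant afterwards. On this interval $\lambda_j\ge DQ^{-2j}$, so $\tau_j\le T$. The system therefore belongs to the fluid model, with capacity $b_j=x_j(Q^{3j})$ and execution time $t_j(x_j(\mu))=\tau_j(\mu)\le T$ for $\mu\in[0,Q^{3j}]$.

The masses are $m_0=1/Q$ and $m_s=Q^{3s}$ for $1\le s\le n-1$. Fix a payment vector and put $h_j=p_j/r_j$. The index of action $j$ is then $h_j\lambda_j/\phi(\beta\tau_j)$. We may assume that each of $m_1,\dots,m_{n-1}$ admits an equilibrium of ratio less than $K$, since otherwise we are done.

\smallskip\noindent\textbf{The mass $m_s$ for $1\le s\le n-1$.} For $\xi\in[0,1]$, substitution gives
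\begin{align*}
Q^{-s}W_s(\xi m_s)&=\min\{Q^3\xi,\ Q^{-1}+D\xi\},\\
\min\{Q\xi,1\}\le Q^{-s}W_{s+1}(\xi m_s)&\le1+o(1),\\
Q^{-s}W_j(\xi m_s)&\le(D+2)/Q\qquad\text{for }j\notin\{s,s+1\}.
\end{align*}
Placing a share $1/Q$ of the mass on action $s+1$ and the rest on action $s$ shows that $Q^{-s}\OPT\ge1+D-o(1)$. A distribution with $\mu_s<\epsilon m_s$ has $Q^{-s}\SW\le1+D\epsilon+o(1)$, so its ratio exceeds $K$ for large $Q$. Hence there is an equilibrium with $\mu_s\ge\epsilon m_s$.

In this equilibrium $\lambda_s\le Q^{-2s}\big(D+1/(\epsilon Q)\big)$, and thus $\tau_s\ge(1-o(1))T$. The index of action $s$ is therefore at most $h_sQ^{-2s}(D/M+o(1))$. On the other hand, $\lambda_{s+1}\ge\lambda_{s+1}(m_s)\ge Q^{-2s}$, and thus $\tau_{s+1}\le DT/Q^2$. The index of action $s+1$ is therefore at least $h_{s+1}Q^{-2s}(1-o(1))$. Since action $s$ is used, for large $Q$ we obtain
\[
h_s>0\qquad\text{and}\qquad h_{s+1}\le q\,h_s .
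\]
Combining these inequalities over $s$ gives $h_1>0$ and $h_n\le q^{n-1}h_1$.

\smallskip\noindent\textbf{The mass $m_0$.} On $[0,1/Q]$ we have $\lambda_1=Q$, $\lambda_j\le Q$ for $j<n$, and $(D+1)Q\le\lambda_n\le(D+2)Q$. Since $\tau_1=DT/Q^3$, the index of action $1$ is at least $h_1Q/2$ for large $Q$. The index of action $n$ is at most $h_n(D+2)Q$, which is strictly smaller by \eqref{eq:n}. So no equilibrium uses action $n$, and every equilibrium has welfare at most $Qm_0=1$. Placing all the mass on action $n$ gives $\OPT\ge D+1>K$.\qed

\section{Proof of Proposition \ref{prop:sqrt}}\label{app:sqrt}

(a) For $\beta\in[0,\bar\beta]$ let $\psi_\beta(t)=\frac12\ln\phi(\bar\beta t)-\ln\phi(\beta t)$. The two functions $\ln\phi(\bar\beta t)-\ln\phi(\beta t)$ and $\ln\phi(\beta t)$ vanish at $0$ and are nondecreasing, the first by \eqref{eq:cross}. Their sum at $T$ is $\ln M$, and $\psi_\beta$ is half their difference. So any two values of $\psi_\beta$ on $[0,T]$ differ by at most $\frac12\ln M$.

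Let $\bmu$ be a $[0,\bar\beta]$-equilibrium and let $\bmu^*$ be an optimum without waiting. Let $j$ be used in $\bmu$, with the largest index at rate $\beta$. Since $\tau_j\ge t_j$, this index is at most $(r_j/\tau_j)e^{\psi_\beta(t_j)}$. If $\mu_i<\mu^*_i$, then $\tau_i=t_i$, and the index of $i$ equals $(r_i/\tau_i)e^{\psi_\beta(t_i)}$. Lemma~\ref{lem:dist} now applies with $K=\sqrt M$.

(b) For small $\delta>0$ take
\[
t_1=r_1=\delta,\quad b_1=1/\delta,\qquad t_2=T,\quad r_2=T/\sqrt M,\quad b_2=M/T .
\]
Then $\tau_2=T$ as long as $\mu_2\le M$.

If $p_2/T\ge p_1/\delta$, let $\beta=0$ and $m=1$. It is an equilibrium for all agents to take action $2$. Its welfare is $1/\sqrt M$, while action $1$ would yield $1$.

If $p_2/T<p_1/\delta$, let $\beta=\bar\beta$ and define $m$ by $g_{\bar\beta}(m\delta)=M\delta$. Then $m\le M$, and $m\to M>1$ as $\delta\to0$. When all agents take action $1$, its index is $p_1/(M\delta)>p_2/(MT)=p_2/g_{\bar\beta}(T)$. This is an equilibrium of welfare $1$, while action $2$ would yield $m/\sqrt M$. The latter exceeds $K$ for small $\delta$.\qed

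\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The following inequality does not involve the payments. It is used again in Appendix~\ref{app:strong}.

\begin{lemma}\label{lem:pair}
Let $\bmu$ and $\bmu'$ be $\Gamma$-approximate equilibria for $\beta$ and $\beta'$ under the same payments, with sojourn times $\btau$ and $\btau'$. If $\mu_j>0$, $\mu'_i>0$ and $\tau_j\ge\tau_i$, then
\[
\beta(\tau_j-\tau_i)-\beta'\tau'_j\le\ln\big(\Gamma^2\tau'_j/\tau'_i\big).
\]
\end{lemma}

\begin{proof}
Both $p_i$ and $p_j$ are positive. The two equilibrium conditions and \eqref{eq:g} give
\[
e^{\beta(\tau_j-\tau_i)}\le\frac{g_\beta(\tau_j)}{g_\beta(\tau_i)}\le\Gamma\,\frac{p_j}{p_i}\le\Gamma^2\,\frac{g_{\beta'}(\tau'_j)}{g_{\beta'}(\tau'_i)}\le\Gamma^2\,\frac{\tau'_j}{\tau'_i}\,e^{\beta'\tau'_j}.
\]
Taking logarithms proves the claim.\qed
\end{proof}

Let $Q\ge k$ be large, and set
\[
m=k-1,\qquad t_1=\epsilon,\quad r_1=b_1=1,\qquad t_j=r_j=Q^j,\quad b_j=Q^{-j}\quad(2\le j\le k).
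\]
Every action yields at most $r_jb_j=1$. The distribution $(\epsilon,1-\epsilon,1,\dots,1)$ has mass $k-1$ and welfare $k-\epsilon$. On $\mathcal U_m$ we have $\epsilon\le\tau_1\le k-1$ and $Q^j\le\tau_j\le(k-1)Q^j$ for $j\ge2$.

Fix the payments, and let $\bmu^s$ be any equilibrium for $\beta_s$, $1\le s\le k$. Suppose that $j$ is used in $\bmu^s$ and some $i<j$ is used in $\bmu^{s+1}$. Since $\tau_i\le(k-1)Q^{j-1}\le\tau_j$, Lemma~\ref{lem:pair} with $\Gamma=1$ gives
\[
Q^j\Big(\beta_s-(k-1)\beta_{s+1}-\frac{(k-1)\beta_s}{Q}\Big)\le\ln\frac{(k-1)Q^k}{\epsilon}.
\]
As $\beta_s>(k-1)\beta_{s+1}$, we can choose $Q$, independently of the payments, so that this fails for all $s<k$ and $j\ge2$. Then
\[
\max\{j:\mu^s_j>0\}\le\min\{i:\mu^{s+1}_i>0\}\qquad(1\le s<k).
\]
If every $\bmu^s$ used two or more actions, induction would show that $\bmu^s$ uses an action $j\ge s+1$. This is impossible for $s=k$. The equilibria $\bmu^s$ were arbitrary, so for some $s$ all equilibria for $\beta_s$ use a single action.\qed

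\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Given an optimum $\bmu^*$, write $\tau^*_i=\tau_i(\mu^*_i)$, $\lambda^*_i=r_i/\tau^*_i$ and $w(S)=\sum_{i\in S}\lambda^*_i\mu^*_i$. Thus $w(A)=\OPT$. Since $x_i$ is nondecreasing,
\begin{equation}\label{eq:served}
\mu_i\ge\mu^*_i\ \text{ for all }i\in S\quad\Longrightarrow\quad\SW(\bmu)\ge w(S).
\end{equation}
Also, if the index of action $i$ under $\bmu$ is strictly below its index under $\bmu^*$ at the same rate, then $\tau_i(\mu_i)>\tau^*_i$ and hence $\mu_i>\mu^*_i$.

\begin{lemma}\label{lem:env}
Let $S$ be a nonempty set of actions used in $\bmu^*$, and let $\gamma_1\ge\dots\ge\gamma_N\ge0$. There are payments $\bp$ with support $S$, constants $c_s>0$ and sets $S_s\subseteq S$ such that, for $1\le s\le N$, we have $w(S_s)\ge w(S)/N$ and
\[
p_i\le c_s\,g_{\gamma_s}(\tau^*_i)\quad\text{for all }i\in S,\qquad\text{with equality for }i\in S_s .
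\]
\end{lemma}

\begin{proof}
Put $a_0=0$. For $s\ge1$, let $a_s$ be the least $a$ with $w(\{i\in S:\tau^*_i\le a\})\ge s\,w(S)/N$, and let $S_s=\{i\in S:a_{s-1}\le\tau^*_i\le a_s\}$. The actions of $S$ with $\tau^*_i<a_{s-1}$ have weight at most $(s-1)w(S)/N$. Hence $w(S_s)\ge w(S)/N$.

Let $P_s=c_sg_{\gamma_s}$, where $c_1=1$ and $c_{s+1}$ is determined by $P_{s+1}(a_s)=P_s(a_s)$. By \eqref{eq:cross}, $P_s\le P_{s+1}$ on $(0,a_s]$ and $P_s\ge P_{s+1}$ on $[a_s,\infty)$. Since the $a_s$ are nondecreasing, every positive $t\in[a_{s-1},a_s]$ satisfies
\[
P_1(t)\ge\dots\ge P_s(t)\le\dots\le P_N(t).
\]
So $p_i=\min_sP_s(\tau^*_i)$ for $i\in S$, and $p_i=0$ otherwise, has the required properties.\qed
\end{proof}

\noindent\textbf{Part (b).} Take $\bmu^*$ as in the definition of a $T$-bounded instance. Let $\theta=L/(N+L)$, and let $S$ consist of the actions used in $\bmu^*$ with $\lambda^*_i\ge\theta\,\OPT/m$. The other actions have total weight at most $\theta\,\OPT$, so $w(S)\ge(1-\theta)\OPT>0$. We use the payments of Lemma~\ref{lem:env}.

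Condition \eqref{eq:cover} implies
\begin{equation}\label{eq:sandwich}
g_\beta(t)\le g_{\gamma_s}(t)\le g_\beta(Lt)\qquad(0<t\le T).
\end{equation}
Indeed, if $\gamma_s\le L\beta$, then $g_{\gamma_s}(t)\le g_{L\beta}(t)\le g_\beta(Lt)$ by \eqref{eq:g}. If $\phi(\gamma_sT)\le L$, then $g_{\gamma_s}(t)\le Lt\le g_\beta(Lt)$.

Let $\bmu$ be a $\cB$-equilibrium. Each used action $j$ belongs to $S$ and attains the largest index $v$ at some rate $\beta\in\cB$. Choose $s$ for this $\beta$ as in \eqref{eq:cover}; thus $\beta$, $v$ and $s$ depend on $j$.

Suppose first that $v<c_s$ for some used $j$. For $i\in S_s$, the index at rate $\beta$ under $\bmu^*$ is $p_i/g_\beta(\tau^*_i)\ge c_s>v$, by \eqref{eq:sandwich}. Under $\bmu$ it is at most $v$. Hence $\mu_i>\mu^*_i$, and \eqref{eq:served} gives
\[
\SW(\bmu)\ge\frac{(1-\theta)\OPT}{N}=\frac{\OPT}{N+L}.
\]

Otherwise $v\ge c_s$ for every used $j$. Then
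\[
g_\beta(\tau_j(\mu_j))=p_j/v\le g_{\gamma_s}(\tau^*_j)\le g_\beta(L\tau^*_j),
\]
so $\tau_j(\mu_j)\le L\tau^*_j$. Summing over the used actions,
\[
\SW(\bmu)\ge\sum_j\mu_j\frac{\lambda^*_j}{L}\ge\frac{\theta\,\OPT}{L}=\frac{\OPT}{N+L}.
\]

\smallskip\noindent\textbf{Part (a).} Since the $x_i$ are nondecreasing, $\mathcal U_m$ contains an optimum. The optima in $\mathcal U_m$ form a compact set; let $\bmu^*$ maximize $\sum_i\mu_i^2$ over it, and let $S$ be its support. Call $i\in S$ \emph{flat} if $\tau_i(\mu^*_i+\eta)=\tau^*_i$ for some $\eta>0$.

At most one action is flat. To see this, suppose that $i\ne j$ are both flat. Moving a small mass $\eta$ from $i$ to $j$ gains $\eta\lambda^*_j$ and loses at most $\eta\lambda^*_i$, and the same holds with $i$ and $j$ exchanged. Optimality forces $\lambda^*_i=\lambda^*_j$, so both moves lead to optima. One of them increases $\sum_i\mu_i^2$, a contradiction.

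By continuity, there is an $\eta>0$ such that $\SW(\bmu)\ge\OPT/(1+\epsilon)$ whenever $|\mu_i-\mu^*_i|\le n\eta$ for all $i$. Choose $\delta\in(0,1)$ with
\[
\tau^*_j/\tau_j(\mu^*_j+\eta)<1-\delta\qquad\text{for all non-flat }j\in S .
\]
Apply Lemma~\ref{lem:env} with $N=k$, taking the elements of $\cB$ as $\gamma_1>\dots>\gamma_k$. If there is a flat action, multiply its payment by $1-\delta$.

Let $\bmu$ be a $\cB$-equilibrium. If $\mu_j\le\mu^*_j+\eta$ for all $j$, then $|\mu_j-\mu^*_j|\le n\eta$ for all $j$, because the total masses agree. The ratio is then at most $1+\epsilon$.

Otherwise some $j$ has $\mu_j>\mu^*_j+\eta$. This action belongs to $S$ and attains the largest index $v$ at some rate $\gamma_s$. If $j$ is not flat, then, since $g_{\gamma_s}(t)/t$ is nondecreasing,
\[
v\le c_s\frac{g_{\gamma_s}(\tau^*_j)}{g_{\gamma_s}(\tau_j(\mu_j))}\le c_s\frac{\tau^*_j}{\tau_j(\mu_j)}<(1-\delta)c_s .
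\]
Every $i\in S_s$ has index at least $(1-\delta)c_s$ under $\bmu^*$, so $\mu_i>\mu^*_i$. If $j$ is flat, then $v\le(1-\delta)c_s$. Every $i\in S_s\setminus\{j\}$ has index $c_s$ under $\bmu^*$, so $\mu_i>\mu^*_i$, and $\mu_j>\mu^*_j$ holds by the choice of $j$. In both cases \eqref{eq:served} gives $\SW(\bmu)\ge w(S_s)\ge\OPT/k$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(a) The lower bound is trivial if $\nu(\cB)=1$ and follows from Theorem~\ref{thm:lower} otherwise. The bound $|\cB|$ is Theorem~\ref{thm:upper}(a). It remains to prove the bound $2\nu$ when $\nu=\nu(\cB)$ is finite. In that case $\cB$ is bounded. Put $\cB_1=\cB$ and, as long as $\cB_s$ is nonempty,
\[
\gamma_s=\sup\cB_s,\qquad\cB_{s+1}=\{\beta\in\cB_s:\nu\beta<\gamma_s\}.
\]
Suppose that $\cB_{\nu+1}$ contained a rate $\beta_{\nu+1}$. For $s=\nu,\dots,1$ in turn, we could pick $\beta_s\in\cB_s$ with $\beta_s>\nu\beta_{s+1}$. This contradicts the definition of $\nu$. So the process defines $N\le\nu$ numbers $\gamma_s$, and every $\beta\in\cB$ satisfies $\beta\le\gamma_s\le\nu\beta$ for one of them. Theorem~\ref{thm:upper}(b) with $L=\nu$ gives the bound $2\nu$.

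(b) The lower bound $2$ follows from (a). The upper bound $1+\rho$ is Theorem~\ref{thm:upper}(b) with $N=1$, $\gamma_1=\rho\beta$ and $L=\rho$. Moreover, $\nu([\beta,\rho\beta])\ge k$ whenever $(k-1)^{k-1}<\rho$, which gives $\nu\ge(1-o(1))\Psi(\rho)$. For the matching upper bound take
\[
L=\frac{\ln\rho}{(\ln\ln\rho)^2},\qquad N=\Big\lceil\frac{\ln\rho}{\ln L}\Big\rceil+1,\qquad\gamma_s=\rho\beta L^{1-s}.
\]
The intervals $[\gamma_s/L,\gamma_s]$ cover $[\beta,\rho\beta]$, and $N+L=(1+o(1))\Psi(\rho)$.

(c) Put $\rho=\bar\beta T$. Since $\ln M=(1+o(1))\rho$, the two expressions in the statement agree. Take $L$ and $N$ as in (b) and $\gamma_s=\bar\beta L^{1-s}$. The intervals $[\gamma_s/L,\gamma_s]$ cover $[\gamma_N,\bar\beta]$. Also $\gamma_NT\le1$, so $\phi(\gamma_NT)\le e-1\le L$ for large $\rho$. Thus \eqref{eq:cover} holds on all of $[0,\bar\beta]$, and Theorem~\ref{thm:upper}(b) gives the upper bound. The lower bound is Theorem~\ref{thm:strong}(c) with $\Gamma=1$.\qed

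\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

\textbf{The instance.} Let $n\ge2$ and $\epsilon\in(0,1]$, and put
\[
\Lambda=n/\epsilon,\qquad L=4\Lambda,\qquad C=2\ln(\Gamma^2L^n).
\]
For a number $t_1>0$ to be chosen later, set
\[
m=n,\qquad t_j=r_j=t_1L^{j-1},\qquad b_j=1/t_j\qquad(1\le j\le n).
\]
Then $\tau_j(\mu_j)=t_j\max\{1,\mu_j\}$ and $\OPT=n$.

Fix an extended design $\cD$. For $\bmu\in\mathcal U_m$, let $z_j=\tilde\tau_j(\mu_j)/t_j$ and $y_j=\mu_j/z_j$. Since $z_j\ge\max\{1,\mu_j\}$, we have
\[
0\le y_j\le1,\qquad\sum_jy_jz_j=n,\qquad\SW(\bmu)=\sum_jy_j .
\]
By Assumption~\ref{ass}, both $z_j$ and $y_j$ are nondecreasing in $\mu_j$. Call $j$ \emph{fast} in $\bmu$ if $z_j\le\Lambda$. Let $f_j(\bmu)=y_j$ if $j$ is fast, and $f_j(\bmu)=0$ otherwise. The actions that are not fast produce at most $n/\Lambda=\epsilon$ in total, so
\begin{equation}\label{eq:fast}
\SW(\bmu)\le\epsilon+\sum_jf_j(\bmu).
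\end{equation}
Let $J(\bmu)$ be the largest $J\in A$ with $\sum_{j\ge J}f_j(\bmu)>\epsilon$, or $1$ if there is none. In either case
\begin{equation}\label{eq:tail}
\sum_{j>J(\bmu)}f_j(\bmu)\le\epsilon .
\end{equation}

\begin{lemma}\label{lem:sep}
Let $\bmu$ and $\bmu'$ be $\Gamma$-approximate equilibria of $\cD$ for $\beta$ and $\beta'\le\beta/L$, and let $J=J(\bmu)$. If $\beta t_J\ge C$, then $\sum_{i<J}f_i(\bmu')\le\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{i<J}f_i(\bmu')>\epsilon$. Then $J\ge2$, so also $\sum_{j\ge J}f_j(\bmu)>\epsilon$. We use primes for quantities that refer to $\bmu'$.

Some $j\ge J$ with $f_j(\bmu)>0$ is fast in $\bmu'$ too. If not, each such $j$ has $z'_j>\Lambda\ge z_j$, hence $\mu'_j>\mu_j$ and $y'_j\ge y_j$. These actions would then hold a mass $\sum y'_jz'_j>\epsilon\Lambda=n$ in $\bmu'$, which is impossible. By the same argument, some $i<J$ with $f_i(\bmu')>0$ is fast in $\bmu$ too.

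Action $j$ is used in $\bmu$ and action $i$ is used in $\bmu'$. Their sojourn times satisfy
\[
\tilde\tau_j\ge t_j,\qquad\tilde\tau_i\le\Lambda t_i\le\frac{t_j}4,\qquad\beta'\tilde\tau'_j\le\frac{\beta\Lambda t_j}{L}=\frac{\beta t_j}4,\qquad\frac{\tilde\tau'_j}{\tilde\tau'_i}\le\Lambda L^{n-1}<L^n .
\]
Lemma~\ref{lem:pair} gives $\beta t_j/2<\ln(\Gamma^2L^n)=C/2$. This contradicts $\beta t_j\ge\beta t_J\ge C$.\qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $k\ge2$, and let $\beta_1>\dots>\beta_k>0$ satisfy $\beta_{s+1}=\beta_s/L$.
\begin{enumerate}
\item[(i)] If $\beta_kt_1\ge C$, then $\sum_{s=1}^kV_{\beta_s}(\cD)\le n+(1+3\epsilon)k$.
\item[(ii)] If $k=n$ and $\beta_1t_1\ge C$, then $\min_sV_{\beta_s}(\cD)\le1+3\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\Gamma$-approximate equilibria for $\beta_s$ form a nonempty compact set. Let $\bmu^s$ be a best one, and let $J_s=J(\bmu^s)$.

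(i) Put $H_0=1$ and $H_s=\max\{J_1,\dots,J_s\}$. Lemma~\ref{lem:sep} applies to $\bmu^u$ and $\bmu^s$ for all $u<s$, so $\sum_{i<H_{s-1}}f_i(\bmu^s)\le\epsilon$. Each of the actions $H_{s-1},\dots,H_s$ contributes at most $1$. With \eqref{eq:fast} and \eqref{eq:tail} we get
\[
\SW(\bmu^s)\le3\epsilon+H_s-H_{s-1}+1 .
\]
Summing over $s$ proves (i).

(ii) Suppose that $\SW(\bmu^s)>1+3\epsilon$ for all $s$. We show by induction that $J_s\ge s+1$, which is impossible for $s=n$. If $J_1=1$, then \eqref{eq:fast} and \eqref{eq:tail} give $\SW(\bmu^1)\le1+2\epsilon$. So $J_1\ge2$. Now let $s<n$ and $J_s\ge s+1$. Then $\beta_st_{J_s}\ge\beta_st_s=\beta_1t_1\ge C$, and Lemma~\ref{lem:sep} gives $\sum_{i<J_s}f_i(\bmu^{s+1})\le\epsilon$. If $J_{s+1}\le J_s$, then \eqref{eq:fast} and \eqref{eq:tail} give $\SW(\bmu^{s+1})\le1+3\epsilon$. So $J_{s+1}\ge J_s+1$.\qed
\end{proof}

The bound in (i) holds for every design. Taking expectations and then the worst of the $k$ rates, we find that when $t_1=C/\beta_k$, every lottery has loss at least
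\begin{equation}\label{eq:lottery}
\frac{nk}{n+(1+3\epsilon)k}
\end{equation}
on $\{\beta_1,\dots,\beta_k\}$. It remains to choose the parameters.

(a) Take $\epsilon=1$ and let $n\to\infty$. Then \eqref{eq:lottery} tends to $k$.

(b) Take $\epsilon=1$, $n=\lceil\ln\rho\rceil$, $k=\lfloor\ln\rho/\ln(4n)\rfloor+1$ and $\beta_1=\rho\beta$. All $k$ rates lie in $[\beta,\rho\beta]$. Since $k=(1+o(1))\Psi(\rho)$ and $k/n\to0$, the value of \eqref{eq:lottery} is $(1+o(1))\Psi(\rho)$.

(c) Take $k=n\ge3$, $\epsilon=1/\ln n$, $\beta_1=\bar\beta$ and $t_1=C/\bar\beta$. Then
\[
\bar\beta\max_j\tau_j(m)=nCL^{n-1}=\exp\big((1+o(1))\,n\ln n\big).
\]
The largest $n$ for which this is at most $\bar\beta T$ satisfies $n=(1+o(1))\Psi(\bar\beta T)$. By Lemma~\ref{lem:count}(ii), every extended design has loss at least $n/(1+3\epsilon)=(1-o(1))\Psi(\bar\beta T)$.

(d) Choose $k$, $\epsilon$ and $\beta_1$ as in (c), but take $t_1=C/\beta_n$. Now $\bar\beta\max_j\tau_j(m)=nCL^{2n-2}$, so the largest admissible $n$ is $(\frac12+o(1))\Psi(\bar\beta T)$. The value of \eqref{eq:lottery} is $n/(2+3\epsilon)=(\frac14+o(1))\Psi(\bar\beta T)$.\qed

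\end{document}
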